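\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle#1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathop{\mathbf{E}}}
\newcommand{\p}{\mathtt{p}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\QChan}{\mathbf{QChan}}
\newcommand{\Dil}{\mathbf{Dilation}}

\title{Local test beyond parallel queries:\\
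dilations and quantum control of causal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare queries to an unknown quantum channel $\cE$, of input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$, with queries to a Stinespring dilation of $\cE$. Chen, Yu, and Zhang proved that the two are equally useful to parallel testers. For adaptive testers with a fixed order of queries, this is known to fail. We determine the power of adaptive dilation queries exactly: \emph{$n$ queries to a dilation are equivalent to $n$ queries to $\cE$ whose order is under quantum control}. The equivalence has no error and no overhead, holds for all $d_1,d_2,r$, and preserves the number and sizes of the rounds. Its one-round case is the theorem of Chen, Yu, and Zhang. The proof constructs an efficient simulator that answers queries to a random dilation one at a time. We also show that:
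\begin{itemize}
\item Dilations do not help for general testers with indefinite causal order when $r\geq\min\{n,d_1d_2\}$.
\item For every $n\geq2$, a fixed-order simulator with small error $\varepsilon$ needs $\Omega(nd_1^2/\sqrt{\varepsilon})$ queries in the worst case over $d_2$ and $r$.
\end{itemize}
\end{abstract}

\section{Introduction}

Every quantum channel is an isometry followed by the loss of an ancilla. Algorithms are usually easier to design for the isometry, which is called a \emph{dilation}. It is therefore useful to know how much an experimenter gains when the ancilla is handed over in an unknown basis.

For states, nothing is gained~\cite{SW22,CWZ24,TWZ25}, and Tang, Wright, and Zhandry~\cite{TWZ25} conjectured an analogue for channels. Chen, Yu, and Zhang~\cite{CYZ25} proved it for parallel testers by a technique called local test: $n$ parallel queries to a dilation can be replaced by $n$ parallel queries to the channel. Girardi et al.~\cite{GMZ25} and Yoshida et al.~\cite{YNU25} turned this into an efficient circuit. The reduction underlies several optimal algorithms for channel tomography~\cite{CYZ25,CGO26,HLY26}.

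Adaptive queries behave differently. Yoshida et al.~\cite{YNU25} simulated them approximately with overhead polynomial in $d_1$, and ruled out an efficient exact simulation. Garc\'ia del Toro, Quintino, and Bavaresco~\cite{GQB26} found two qubit channels that three adaptive dilation queries distinguish perfectly, although no finite number of ordinary channel queries does. Goldin~\cite{Gol26} proved an exponential separation with bounded error. Cheng and Li~\cite{CL26} showed that simulating two successive dilation queries at fixed high accuracy costs $\Theta(d_1^2)$ channel queries. Thus adaptive access to a dilation is a strictly stronger resource. In this paper we identify that resource in terms of the channel alone.

\subsection{Our results}

Suppose we are given $n$ boxes, each of which applies $\cE$ once. A \emph{fixed-order} tester calls them in a prescribed order. A \emph{coherently scheduled} tester lets a quantum register decide which unused boxes to call next. These are the quantum circuits with quantum control of causal order (QC-QCs) of Wechs, Dourdent, Abbott, and Branciard~\cite{WDAB21}. They include all parallel and sequential testers, as well as the quantum switch~\cite{CDPV13}. The \emph{profile} $(n_1,\ldots,n_k)$ of a tester lists the number of queries in each round.

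\begin{theorem}[Dilations are equivalent to coherent scheduling, Theorem~\ref{thm:task} restated]\label{thm:intro}
Fix a channel estimation task, a success probability, and a profile. If one of the following testers solves the task, then so do the other two:
\begin{enumerate}
\item[(a)] a fixed-order tester that queries an arbitrary dilation of $\cE$;
\item[(b)] a coherently scheduled tester that queries an arbitrary dilation of $\cE$;
\item[(c)] a coherently scheduled tester that queries only $\cE$.
\end{enumerate}
\end{theorem}

A coherently scheduled tester with one round is an ordinary parallel tester. So the main theorem of~\cite{CYZ25} is the case of profile $(n)$. The implication (b)$\Rightarrow$(c) extends the statement that dilations do not help to a class containing every sequential tester, with the same number of queries. The implication (c)$\Rightarrow$(a) shows that no weaker class would do: channel testers that match all sequential dilation testers must match all coherently scheduled testers.

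The reduction is black-box. One simulator, depending only on $r$ and the profile, serves all circuits, including those with quantum outputs (Theorem~\ref{thm:main}). We can also go beyond circuits, to the most general testers allowed by positivity and normalization.

\begin{theorem}[General testers, Theorem~\ref{thm:general} restated]\label{thm:intro-general}
If $r\geq\min\{n,d_1d_2\}$, then a general tester with $n$ queries to a random dilation is simulated exactly by a general tester with $n$ queries to $\cE$.
\end{theorem}

Our simulator is not a fixed-order circuit, and by the results above it cannot be. We show that the cost of insisting on a fixed order does not amortize over many queries.

\begin{theorem}[Cost of a fixed order, Theorem~\ref{thm:lower} restated]\label{thm:intro-lower}
Let $d_1,n\geq2$ and let $\varepsilon$ be at most a small absolute constant. For suitable $d_2,r=\mathrm{poly}(d_1/\varepsilon)$, simulating $n$ sequential queries to a random dilation to error $\varepsilon$ in a fixed order takes $\Omega(nd_1^2/\sqrt\varepsilon)$ queries to $\cE$.
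\end{theorem}

For $n=2$, Cheng and Li~\cite{CL26} proved the bound $\Omega(d_1^2)$, and they report $\Theta(d_1^2/\sqrt\varepsilon)$ in an accompanying note. The new feature of Theorem~\ref{thm:intro-lower} is the factor $n$.

Section~\ref{sec:app} gives three applications of the equivalence.
\begin{itemize}
\item For fixed-order testers, a minimal dilation is no more useful than one with an arbitrarily large ancilla (Corollary~\ref{cor:pad}).
\item Two qubit channels can be perfectly distinguishable with three coherently scheduled queries, yet with no finite number of fixed-order queries (Corollary~\ref{cor:disc}).
\item When $rd_2=d_1$, the Petz map of $\cE$ for the maximally mixed state can be applied exactly and deterministically with $O(d_1^2)$ coherently scheduled queries (Corollary~\ref{cor:petz}).
\end{itemize}

\subsection{Discussion}

The implication (c)$\Rightarrow$(a) is the easy one, and special cases are known. Yoshida et al.~\cite{YNU25} observed that dilation queries simulate the switch (see also~\cite{CL26}). For identical unitary boxes, quantum control of the order was shown to be useless in~\cite{BMQ22,AMP24}. Our main contribution is the converse (a)$\Rightarrow$(c).

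The parallel circuits of~\cite{GMZ25,YNU25} permute all inputs in superposition and decode once, after the last query. We observe that coherent scheduling creates the same superposition one coset at a time, and that the decoding can be done one query at a time as well. The resulting state is an exact version of the path-recording oracle of Ma and Huang~\cite{MH25}; another exact version is due to Grinko and Yoshida~\cite{GY25}. The difference here is that half of the record stays inside the boxes, out of the simulator's reach. Our decoder is the square-root measurement of port-based teleportation~\cite{IH08} run backwards.

\subsubsection{Open questions}

We do not know whether Theorem~\ref{thm:intro-general} holds for $1<r<\min\{n,d_1d_2\}$. Theorem~\ref{thm:intro} has no such restriction. Also, all our dilation queries are forward queries. Access to a unitary dilation together with its inverse is studied in~\cite{AYI26}. Does it too have an exact description in terms of the channel?

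\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$ and $\kett X=\sum_iX\ket i\otimes\ket i$. The input and output of a query are $\rA\cong\mathbb C^{d_1}$ and $\rB\cong\mathbb C^{d_2}$. There are three kinds of registers isomorphic to $\mathbb C^r$: the ancillas $\rE$ retained by the boxes, the ancillas $\rF$ given to the tester, and the simulator's memory cells $\rM$. Random unitaries are Haar distributed.

\subsection{Quantum channels}

We follow the notation of~\cite{CYZ25}. The set of channels from $\rA$ to $\rB$ with Kraus rank at most $r$ is $\QChan^r_{d_1,d_2}$, and $C_\cE$ is the unnormalized Choi operator. The set $\Dil_r(\cE)$ consists of the channels $\cV=V(\cdot)V^\dag$ with $V:\rA\to\mathbb C^r\otimes\rB$ an isometry and $\tr_{\mathbb C^r}\circ\cV=\cE$. If $V$ is one such isometry, the others are $(U\otimes I)V$ with $U\in\mathbb U_r$. Taking $U$ at random defines $\cV\sim\Dil_r(\cE)$. The same sample is used for all queries.

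\subsection{Formalism of quantum channel testers}

Let $\mathbf n=(n_1,\ldots,n_k)$ be positive integers with sum $n$. A \emph{fixed-order circuit} of profile $\mathbf n$ makes $n_\ell$ parallel queries in round $\ell$. Before, between and after the rounds it applies arbitrary operations that do not depend on the unknown channel.

\begin{definition}[Coherently scheduled circuit]\label{def:cs}
A coherently scheduled circuit of profile $\mathbf n$ has a workspace and a schedule register with basis $\{\ket K:K\subseteq[n]\}$. The latter holds the set of used boxes and starts in $\ket\emptyset$. A round of size $b$ that begins with $|K|=t$ has three steps.
\begin{enumerate}
\item \textbf{Select.} Controlled on $K$, an isometry on the workspace produces $b$ query inputs and a register spanned by the tuples $a=(a_1,\ldots,a_b)$ of distinct elements of $[n]\setminus K$.
\item \textbf{Call.} Controlled on $a$, the $i$-th input passes through box $a_i$. That box applies a dilation $V$ of $\cE$, returns the output $\rB$, and retains its ancilla $\rE_{a_i}$.
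\item \textbf{Merge.} The state $\ket K\ket a$ is relabeled as $\ket{K\cup a}\ket{j_{t+1},\ldots,j_{t+b}}$, where $j_{t+i}$ is the rank of $a_i$ in $K\cup\{a_1,\ldots,a_i\}$. The rank registers and the outputs join the workspace.
\end{enumerate}
After the last round $K=[n]$. The retained ancillas are traced out, and a final channel is applied to the workspace.
\end{definition}

Between rounds the joint state lies in $\bigoplus_K\ket K\otimes(\text{workspace})\otimes\bigotimes_{k\in K}\rE_k$. The output does not depend on the choice of $V$, because every branch calls every box once and nothing acts on a retained ancilla. For profile $(1,\ldots,1)$, Definition~\ref{def:cs} is the purified form of a QC-QC~\cite{WDAB21}. For profile $(n)$, the Call step is $\cE^{\otimes n}$ between two controlled permutations of wires, so the circuit is parallel.

The relabeling in the Merge step is a bijection
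\begin{equation}\label{eq:bij}
\{(K,a)\}\;\longleftrightarrow\;\binom{[n]}{t+b}\times[t+1]\times\cdots\times[t+b],
\end{equation}
since $a_b,\ldots,a_1$ are recovered by successively deleting the elements of the given ranks.

We write $\cC[\cE]$ for the channel that a circuit $\cC$ implements when it queries $\cE$. A \emph{tester} is a circuit with no input and a classical output.

A \emph{general tester}~\cite{OCB12,BMQ21} is a family of positive semidefinite operators $\{T_i\}_i$ such that
\[
\sum_i\tr\big(T_i\,(C_{\cE_1}\otimes\cdots\otimes C_{\cE_n})\big)=1
\quad\text{for all channels }\cE_1,\ldots,\cE_n.
\]
On $\cE$ it outputs $i$ with probability $\tr(T_iC_\cE^{\otimes n})$. The customary transpose is absorbed into $T_i$.

\subsection{Schur--Weyl duality and Jucys--Murphy elements}

Let $\p(\pi)$ permute tensor factors according to $\pi\in\mathfrak S_t$. Let $c_{t,j}\in\mathfrak S_t$ move the last factor to position $j$ and keep the order of the others. Then $\mathfrak S_t$ is the disjoint union of the cosets $c_{t,j}\mathfrak S_{t-1}$, $j\in[t]$.

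We use the following standard facts about $(\mathbb C^r)^{\otimes t}$ (see~\cite{Juc74,CST10}). The operators commuting with every $U^{\otimes t}$ are the linear combinations of the $\p(\pi)$, and the $\p(\pi)$ are linearly independent if $r\geq t$. The operators $J_s=\sum_{i<s}\p((i\;s))$ commute, and
\begin{equation}\label{eq:omega}
\Omega_t:=\prod_{s=1}^t(r+J_s)=\sum_{\pi\in\mathfrak S_t}\tr(\p(\pi))\,\p(\pi).
\end{equation}
In particular, $\Omega_t$ is real symmetric and commutes with every $\p(\pi)$. Each eigenvalue of $J_t$ is the content (column minus row) of a box in a Young diagram with $t$ boxes and at most $r$ rows. Hence
\begin{equation}\label{eq:gap}
\lambda_{\min}(r+J_t)\geq r+1-\min\{r,t\}\geq r/t,
\end{equation}
and $\Omega_t$ is positive definite. We also need the twirling formula of Collins and \'Sniady.

\begin{lemma}[\cite{CS06}]\label{lem:twirl}
For every operator $X$ on $(\mathbb C^r)^{\otimes t}$,
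\[
\Ex_{U}\big[U^{\otimes t}XU^{\dag\otimes t}\big]=\sum_{\tau\in\mathfrak S_t}\tr(\p(\tau)X)\,\Omega_t^{-1}\p(\tau)^{-1}.
\]
\end{lemma}
\begin{proof}
Neither side changes when $X$ is replaced by its twirl. So it suffices to take $X=\p(\sigma)$. Substituting $\kappa=\tau\sigma$ turns the right side into $\Omega_t^{-1}\p(\sigma)\Omega_t=\p(\sigma)$.
\end{proof}

\section{Local test with adaptive queries}

We begin with the simulation theorem from which Theorem~\ref{thm:intro} follows.

\begin{theorem}\label{thm:main}
Let $rd_2\geq d_1$ and let $\mathbf n$ be a profile with $n$ queries.
\begin{enumerate}
\item For every fixed-order circuit $\cC$ of profile $\mathbf n$ that queries a dilation, there is a coherently scheduled circuit $\widetilde\cC$ of profile $\mathbf n$ such that
\[
\widetilde\cC[\cE]=\Ex_{\cV\sim\Dil_r(\cE)}\cC[\cV]
\qquad\text{for all }\cE\in\QChan^r_{d_1,d_2}.
\]
It is obtained by connecting $\cC$ to a simulator that depends only on $\mathbf n$ and $r$. Apart from routing the queries, the simulator can be implemented to error $\delta$ with $\mathrm{poly}(n,\log r,\log(1/\delta))$ gates.
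\item For every coherently scheduled circuit $\widetilde\cC$ of profile $\mathbf n$, there is a fixed-order circuit $\cC$ of profile $\mathbf n$ such that $\cC[\cV]=\widetilde\cC[\cE]$ for all $\cE\in\QChan^r_{d_1,d_2}$ and all $\cV\in\Dil_r(\cE)$.
\end{enumerate}
\end{theorem}

As in~\cite{CYZ25}, an \emph{estimation task} assigns a set $A_\cE$ of correct outcomes to each $\cE\in\QChan^r_{d_1,d_2}$.

\begin{theorem}\label{thm:task}
Fix an estimation task, a profile $\mathbf n$, and $\delta\geq0$. Say that a tester succeeds if it outputs an element of $A_\cE$ with probability at least $1-\delta$. For testers of profile $\mathbf n$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some fixed-order tester succeeds on every $\cV\in\Dil_r(\cE)$, for every $\cE$.
\item[(b)] Some coherently scheduled tester succeeds on every $\cV\in\Dil_r(\cE)$, for every $\cE$.
\item[(c)] Some coherently scheduled tester succeeds on every $\cE$.
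\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 of Theorem~\ref{thm:main} gives (a)$\Rightarrow$(c), since the guarantee survives averaging over $\cV$. Discarding the ancillas gives (c)$\Rightarrow$(b). For (b)$\Rightarrow$(a), apply item 2 to $\QChan^1_{d_1,rd_2}$, in which every channel is its own dilation.
\end{proof}

\subsection{Applications}\label{sec:app}

The first consequence involves only fixed-order circuits.

\begin{corollary}\label{cor:pad}
Let $r'\geq r$. For every fixed-order circuit $\cC$ there is a fixed-order circuit $\cC'$ of the same profile such that $\cC'[\cV']=\Ex_{\cV\sim\Dil_r(\cE)}\cC[\cV]$ for all $\cE\in\QChan^r_{d_1,d_2}$ and all $\cV'\in\Dil_{r'}(\cE)$.
\end{corollary}
\begin{proof}
Apply item 1 of Theorem~\ref{thm:main} with $r$, and then item 2 with $r'$.
\end{proof}

\begin{corollary}\label{cor:disc}
There are two qubit channels that a coherently scheduled tester distinguishes perfectly with three queries, while no fixed-order tester does so with any finite number of queries.
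\end{corollary}
\begin{proof}
By~\cite[Theorem 2]{GQB26}, there are $\cE_0,\cE_1\in\QChan^3_{2,2}$ that no finite sequential tester distinguishes perfectly, but that are distinguished perfectly by three sequential queries to $\cV\sim\Dil_3(\cE_x)$. Apply item 1 of Theorem~\ref{thm:main}.
\end{proof}

When $rd_2=d_1$, the Petz map of $\cE$ for the maximally mixed state is $\sigma\mapsto\cE^\dag(\sigma)/r$. Yoshida et al.~\cite{YNU25} implement it exactly with some probability of failure. Coherent scheduling removes the failure.

\begin{corollary}\label{cor:petz}
Let $rd_2=d_1$. A coherently scheduled circuit with $O(d_1^2)$ queries implements $\cE^\dag/r$ exactly for every $\cE\in\QChan^r_{d_1,d_2}$.
\end{corollary}
\begin{proof}
Every dilation $V$ is unitary, and $V^\dag(I/r\otimes\sigma)V=\cE^\dag(\sigma)/r$. By~\cite{CML24}, a fixed-order circuit with $O(d_1^2)$ queries reverses an unknown $d_1$-dimensional unitary channel exactly and deterministically. Run it on $I/r\otimes\sigma$ and apply item 1 of Theorem~\ref{thm:main}.
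\end{proof}

\subsection{Construction of the simulator}

For $t\in[n]$, define $A_t:\mathbb C^t\otimes\rM^{\otimes(t-1)}\to\rM^{\otimes t}\otimes\rF$ by
\[
A_t(\ket j\otimes m)=\p(c_{t,j})_\rM\big(m\otimes\kett I_{\rM_t\rF}\big).
\]
This map creates an unnormalized maximally entangled pair, inserts one half at position $j$ of the memory, and forgets $j$. It is not an isometry, so we use the partial isometry in its polar decomposition,
\[
D_t=(A_tA_t^\dag)^{-1/2}A_t,
\]
where the inverse is taken on the support.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In a branch with used set $K$ of size $t$, list the retained ancillas in increasing order of their labels. This identifies them with $\rE^{\otimes t}$ for every $K$. Under this identification, the Call and Merge steps together act as follows:
\begin{itemize}
\item[($\ast$)] Relabel by~\eqref{eq:bij}. Apply $V^{\otimes b}$ to the inputs and append the $b$ new ancillas to the list. Then, for $s=t+1,\ldots,t+b$ in turn, apply $\p(c_{s,j_s})$ to the first $s$ ancillas, controlled on $j_s$.
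\end{itemize}
Indeed, the last operation is insertion sort on the labels.

\textbf{Item 2.} A fixed-order circuit that queries $V$ holds the ancillas itself. It can therefore perform the Select step and ($\ast$) literally, with $b$ parallel queries, and discard the ancillas at the end.

\textbf{Item 1.} Suppose that $t$ queries have been answered and $\cC$ submits $b$ inputs. The simulator, whose memory is $\rM^{\otimes t}$, does the following.
\begin{itemize}
\item It selects the uniform superposition of all admissible tuples $a$, then calls and merges.
\item For $s=t+1,\ldots,t+b$, it applies the instrument with Kraus operators $D_s$ and $I-D_s^\dag D_s$ to the rank register $j_s$ and the memory. The first outcome produces a register $\rF_s$. After the second outcome it continues arbitrarily.
\item It returns $\rF_s\otimes\rB_s$ as the answer to query $s$.
\end{itemize}
The instruments and the operations of $\cC$ act on the workspace. After purification they can be absorbed into the next Select step or the final channel. So the combined circuit $\widetilde\cC$ is coherently scheduled and has profile $\mathbf n$.

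Lemma~\ref{lem:output} below shows that the branch in which every instrument gives its first outcome implements $\Ex_\cV\cC[\cV]$. This map preserves the trace. Hence the second outcome never occurs, and $\widetilde\cC[\cE]=\Ex_\cV\cC[\cV]$. The gate count is Lemma~\ref{lem:gates}.
\end{proof}

We first compute the decoder.

\begin{lemma}\label{lem:decoder}
For all $j\in[t]$ and $m\in\rM^{\otimes(t-1)}$,
\[
D_t(\ket j\otimes m)=\p(c_{t,j})_\rM\,(r+J_t)_\rM^{-1/2}\big(m\otimes\kett I_{\rM_t\rF}\big).
\]
Every nonzero singular value of $A_t$ is at least $\sqrt{r/t}$.
\end{lemma}
\begin{proof}
Put $Z=A_tA_t^\dag=\sum_{i=1}^t\kett I\bbra I_{\rM_i\rF}$ and $w=m\otimes\kett I_{\rM_t\rF}$. The term $i=t$ maps $w$ to $rw$. A term $i<t$ maps $w$ to $\p((i\;t))_\rM w$. Thus $Zw=(r+J_t)w$.

The operator $Z$ commutes with all permutations of the memory cells, and hence with $J_t$. It follows that $f(Z)w=f(r+J_t)w$ for every function $f$, and so
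\[
f(Z)A_t(\ket j\otimes m)=\p(c_{t,j})f(r+J_t)w.
\]
Taking $f(x)=x^{-1/2}$ with $f(0)=0$ gives the formula. If $f$ is the indicator of $(0,r/t)$, then~\eqref{eq:gap} gives $f(Z)A_t=0$, which is the second claim.
\end{proof}

Next, define the map that describes one simulated query on the ancilla registers:
\begin{equation}\label{eq:g}
g_t(m\otimes x)=\frac1{\sqrt t}\sum_{j=1}^tD_t(\ket j\otimes m)\otimes\p(c_{t,j})x,
\qquad m\in\rM^{\otimes(t-1)},\ x\in\rE^{\otimes t}.
\end{equation}
Extending each factor by identities, let
$G_t=g_t\cdots g_1:\rE^{\otimes t}\to\rF^{\otimes t}\otimes\rM^{\otimes t}\otimes\rE^{\otimes t}$.

\begin{lemma}\label{lem:G}
The maps $G_t$ have the following properties.
\begin{enumerate}
\item For every $x\in\rE^{\otimes t}$,
\[
G_tx=\frac1{\sqrt{t!}}\sum_{\pi\in\mathfrak S_t}
\big(\Omega_t^{-1/2}\p(\pi)\big)_\rM\kett I_{\rM\rF}^{\otimes t}\otimes\p(\pi)x.
\]
\item For every operator $X$, we have $\tr_{\rM\rE}(G_tXG_t^\dag)=\Ex_U[U^{\otimes t}XU^{\dag\otimes t}]$.
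\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Item 1.} We use induction, starting from $G_0=1$. By~\eqref{eq:g} and Lemma~\ref{lem:decoder},
\[
G_tx=\frac1{\sqrt{t!}}\sum_{j=1}^t\sum_{\pi\in\mathfrak S_{t-1}}
\big(\p(c_{t,j})(r+J_t)^{-1/2}\Omega_{t-1}^{-1/2}\p(\pi)\big)_\rM\kett I^{\otimes t}
\otimes\p(c_{t,j}\pi)x.
\]
By~\eqref{eq:omega}, the two inverse square roots multiply to $\Omega_t^{-1/2}$, which commutes with $\p(c_{t,j})$. The products $c_{t,j}\pi$ run once over $\mathfrak S_t$.

\textbf{Item 2.} For operators $P,Q$ on the memory, $\tr_\rM(P\kett I\bbra I^{\otimes t}Q^\dag)=(Q^\dag P)^{\mathrm T}$. Item 1 therefore gives
\begin{align*}
\tr_{\rM\rE}(G_tXG_t^\dag)
&=\frac1{t!}\sum_{\pi,\sigma}\tr\big(\p(\sigma^{-1}\pi)X\big)\,
\big(\Omega_t^{-1}\p(\sigma^{-1}\pi)\big)^{\mathrm T}\\
&=\sum_\tau\tr(\p(\tau)X)\,\Omega_t^{-1}\p(\tau)^{-1}.
\end{align*}
Lemma~\ref{lem:twirl} finishes the proof.
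\end{proof}

We now account for the operations that $\cC$ performs between its queries.

\begin{lemma}\label{lem:output}
Let $\cE\in\QChan^r_{d_1,d_2}$. The branch of $\widetilde\cC[\cE]$ in which all instruments give their first outcome equals $\Ex_{\cV\sim\Dil_r(\cE)}\cC[\cV]$.
\end{lemma}
\begin{proof}
Evaluate $\widetilde\cC$ using a fixed dilation $V$ with ancilla $\mathbb C^r$. Let $\ket{u_t}$ be the uniform superposition of the $t$-subsets of $[n]$. We claim that after $t$ queries the schedule register is in the state $\ket{u_t}$, in tensor product with everything else, when the ancillas are listed in increasing order.

This holds for $t=0$. If it holds before a round, the Select step creates the uniform superposition of all pairs $(K,a)$. By~\eqref{eq:bij}, that state is relabeled as
\[
\ket{u_{t+b}}\otimes\bigotimes_{s=t+1}^{t+b}\frac1{\sqrt s}\sum_{j=1}^s\ket j.
\]
The rest of ($\ast$) and the decoders do not involve the first factor. This proves the claim.

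The decoder $D_s$ commutes with the controlled permutations of index $s'>s$, because they act on disjoint registers. Consequently, the simulator answers query $s$ by applying $V$ and then $g_s$.

Purify $\cC$ and fix a pure input, possibly entangled with a reference. For linear maps $X_s:\rE\to\rF$, let $\Psi(X_1\otimes\cdots\otimes X_n)$ be the final vector of $\cC$ when query $s$ is answered by $(X_s\otimes I)V$. This is multilinear in the $X_s$. So $\Psi$ extends linearly to all maps $\rE^{\otimes n}\to\rF^{\otimes n}$.

Write $g_s=\sum_{u,v}\ket u\bra v\otimes g_s^{uv}$, where $\ket u\bra v$ maps the new ancilla to $\rF_s$, and $g_s^{uv}$ maps $(\rM\otimes\rE)^{\otimes(s-1)}$ to $(\rM\otimes\rE)^{\otimes s}$. The circuit $\cC$ never acts on these last spaces. Expanding every $g_s$ shows that the final vector of the branch is
\[
\sum_z\Psi(G_{n,z})\otimes\ket z,\qquad G_{n,z}=(I_\rF\otimes\bra z)G_n,
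\]
where $z$ runs over an orthonormal basis of $(\rM\otimes\rE)^{\otimes n}$.

The reduced state is $\sum_z\Psi(G_{n,z})\Psi(G_{n,z})^\dag$, which is a linear function of $\sum_z\kett{G_{n,z}}\bbra{G_{n,z}}$. By item 2 of Lemma~\ref{lem:G}, this Choi operator equals $\Ex_U\kett{U^{\otimes n}}\bbra{U^{\otimes n}}$. The reduced state is therefore $\Ex_U\Psi(U^{\otimes n})\Psi(U^{\otimes n})^\dag$, the final state of $\cC$ on a random dilation.
\end{proof}

\begin{lemma}\label{lem:gates}
Apart from routing the queries, the simulator can be implemented to error $\delta$ with $\mathrm{poly}(n,\log r,\log(1/\delta))$ gates.
\end{lemma}
\begin{proof}
Selecting and merging need only uniform superpositions and reversible arithmetic on subsets of $[n]$. For the decoder, consider the unitary that prepares $\kett I/\sqrt r$ in fresh registers, applies $\p(c_{t,j})$ controlled on $j$, and then maps the uniform superposition over $j$ to $\ket0$. Its block from zeroed fresh registers to a zeroed rank register is $A_t/\sqrt{rt}$. By Lemma~\ref{lem:decoder}, the nonzero singular values of this block are at least $1/t$.

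Singular vector transformation~\cite{GSLW19} applies the polar partial isometry of a block, to error $\eta$ on the singular subspace with values at least $\gamma$. It uses the unitary, its inverse, and phase rotations about the two block projectors $O(\gamma^{-1}\log(1/\eta))$ times. In the exact simulator the second outcome never occurs, so the state lies in this subspace for $\gamma=1/t$. Take $\eta=\delta/(2n)$, synthesize the remaining gates to total error $\delta/2$, and add the errors.
\end{proof}

\subsection{General testers}

The next proof uses the random purification map in the form given in~\cite{GML25}. What has to be checked is that its adjoint preserves the normalization of general testers.

\begin{theorem}\label{thm:general}
Let $r\geq\min\{n,d_1d_2\}$. For every $n$-query general tester $\{T_i\}_i$ for channels $\rA\to\rF\otimes\rB$, there is an $n$-query general tester $\{\widetilde T_i\}_i$ for channels $\rA\to\rB$ such that
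\[
\tr(\widetilde T_iC_\cE^{\otimes n})=\Ex_{\cV\sim\Dil_r(\cE)}\tr(T_iC_\cV^{\otimes n})
\qquad\text{for all }\cE\in\QChan^r_{d_1,d_2}.
\]
\end{theorem}
\begin{proof}
Define
\[
Y=\frac1{\sqrt{n!}}\sum_\pi\p(\pi)_{\rA\rB}\otimes\big(\Omega_n^{-1/2}\p(\pi)\big)_\rF,
\qquad \widetilde T_i=\tr_\rF(YT_iY).
\]
Since $Y$ is Hermitian, $\widetilde T_i$ is positive semidefinite. Since $\p(\pi)_{\rA\rB}Y=\p(\pi)_\rF^{-1}Y$, it is invariant under permutations of the queries. For a channel $\cE$ of any Kraus rank, $\tr(\widetilde T_iC_\cE^{\otimes n})=\tr(T_i\Lambda_n)$, where
\[
\Lambda_n=Y(C_\cE^{\otimes n}\otimes I)Y=\sum_\pi\p(\pi)C_\cE^{\otimes n}\otimes\Omega_n^{-1}\p(\pi).
\]

Suppose that the Kraus rank is at most $r$. Apply Lemma~\ref{lem:twirl} to the ancillas of $\kett V\bbra V^{\otimes n}$, and use $\p(\tau)_\rF\kett V^{\otimes n}=\p(\tau)_{\rA\rB}^{-1}\kett V^{\otimes n}$. This gives $\Lambda_n=\Ex_\cV C_\cV^{\otimes n}$, and hence the stated probabilities.

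We next show that $\sum_i\tr(T_i\Lambda_n)=1$ for \emph{every} $\cE$. If $r\geq d_1d_2$, the previous paragraph covers all channels. Suppose instead that $r\geq n$. Lemma~\ref{lem:twirl} with $X=\Omega_n^{-1}\p(\pi)$, together with linear independence, gives $\tr(\p(\sigma)^{-1}\Omega_n^{-1}\p(\pi))=\delta_{\sigma,\pi}$. Hence
\[
\tr_\rF\big(\p(\sigma)_\rF^{-1}\Lambda_n\big)=\p(\sigma)C_\cE^{\otimes n},
\]
and likewise with $n-1$ in place of $n$. So $\tr_{\rF_n}\Lambda_n$ and $\Lambda_{n-1}\otimes C_\cE$ have the same partial traces against all $\p(\sigma)_\rF$ with $\sigma\in\mathfrak S_{n-1}$. Both commute with every $U_\rF^{\otimes(n-1)}$, so they are equal by Lemma~\ref{lem:twirl}. In particular,
\[
\tr_{\rB_n\rF_n}\Lambda_n=\Lambda_{n-1}\otimes I_{\rA_n}.
\]
By symmetry and induction, $\Lambda_n$ is the Choi operator of an $n$-party no-signaling channel. Every such channel is an affine combination of product channels~\cite{Gut09}. Thus $\sum_i\tr(T_i\Lambda_n)=1$.

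Finally, let $\widetilde T=\sum_i\widetilde T_i$. For channels $\cE_1,\ldots,\cE_n$ and numbers $x_k>0$, we have shown that
\[
\tr\Big(\widetilde T\,\big(\textstyle\sum_kx_kC_{\cE_k}\big)^{\otimes n}\Big)=\big(\textstyle\sum_kx_k\big)^n.
\]
Compare the coefficients of $x_1\cdots x_n$ and use the permutation invariance of $\widetilde T$. This yields $\tr(\widetilde T(C_{\cE_1}\otimes\cdots\otimes C_{\cE_n}))=1$.
\end{proof}

\appendix

\section{Lower bound for fixed-order simulators}

A \emph{fixed-order simulator} is a circuit with memory that runs in $n$ steps. In each step it receives an input, makes a prescribed number of fixed-order queries to $\cE$, and returns a register $\rF\otimes\rB$. It has \emph{error} $\varepsilon$ if, for every $\cE\in\QChan^r_{d_1,d_2}$ and every sequential tester, the outcome distribution is within total variation distance $\varepsilon$ of the distribution for $\cV\sim\Dil_r(\cE)$. In this appendix $d=d_1$.

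\begin{theorem}\label{thm:lower}
There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $d,n\geq2$ and $0<\varepsilon\leq\varepsilon_0$. Put $R=\lceil d^4/\varepsilon^2\rceil$, $r=R+1$ and $d_2=d(R+1)$. Then a fixed-order simulator with error $\varepsilon$ makes at least $cnd^2/\sqrt\varepsilon$ queries.
\end{theorem}

We reduce from the storage of a unitary. A \emph{storage protocol} queries a random $W\in\mathbb U_d$. Later, without further queries, it receives and acts on half of a maximally entangled state. Its \emph{infidelity} is the average probability that the result fails the projective test onto $\kett W/\sqrt d$. The next lemma records the known Heisenberg scaling of this task in the nonasymptotic form that we need.

\begin{lemma}\label{lem:storage}
There are absolute constants $0<c_1\leq1\leq C_1$ such that, for all integers $d\geq2$ and $L\geq1$:
\begin{enumerate}
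\item Some storage protocol with $d^2L$ queries retrieves a channel $(1-p)W(\cdot)W^\dag+p\mathcal D$, where $\mathcal D$ is a channel and $0\leq p\leq\min\{1,C_1/L^2\}$.
\item Every storage protocol with at most $7d^2L$ queries has infidelity at least $c_1/L^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Item 1.} The covariant $m$-query estimator of~\cite{YRC20} has average entanglement infidelity $O(d^4/m^2)$. By covariance, applying its estimate gives $W$ composed with a depolarizing channel. For bounded $L$, take $p=1$.

\textbf{Item 2.} By~\cite{BCD10}, the optimal infidelity is attained by producing a classical estimate $\widehat W$ and applying it. Let $m=7d^2L$. The purified state before the measurement is a homogeneous polynomial of degree $m$ in $W$. These states therefore span a space of dimension at most
\[
D=\binom{m+d^2-1}{d^2-1}\leq(29L)^{d^2-1}.
\]
For $0<\eta\leq1$, let $v(\eta)$ be the Haar measure of $B_\eta=\{U:1-|\tr U|^2/d^2\leq\eta^2\}$. Bounding each outcome probability by the trace of its effect on that span gives $\Pr[W^\dag\widehat W\in B_\eta]\leq Dv(\eta)$.

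Let $\theta_1,\ldots,\theta_d\in(-\pi,\pi]$ be the eigenangles of a random unitary. Weyl's integration formula, the bound $|e^{i\theta}-e^{i\theta'}|\leq|\theta-\theta'|$, and Mehta's Gaussian integral~\cite{Meh04} give
\[
\Ex e^{-\sum_j\theta_j^2/(2\sigma^2)}\leq
\frac{\sigma^{d^2}(2\pi)^{d/2}\prod_{j=1}^dj!}{d!\,(2\pi)^d}\leq(\sigma\sqrt d)^{d^2}.
\]
With $\sigma=4\eta/\sqrt d$, Markov's inequality yields $\Pr[\sum_j\theta_j^2\leq16d\eta^2]\leq(7\eta)^{d^2}$.

If $U\in B_\eta$, then $\|e^{i\phi}U-I\|_{\mathrm F}\leq\sqrt{2d}\,\eta$ for some $\phi$. Rounding $\phi$ to a grid of $\lceil\pi/\eta\rceil\leq5/\eta$ points raises this bound to at most $2.5\sqrt d\,\eta$. The eigenangles of $e^{i\phi}U$ then satisfy $\sum_j\theta_j^2\leq16d\eta^2$. Hence
\[
v(\eta)\leq(5/\eta)(7\eta)^{d^2}\leq(28\eta)^{d^2-1}.
\]
For $\eta=1/(1624L)$ we obtain $Dv(\eta)\leq1/2$, so the infidelity is at least $\eta^2/2$.
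\end{proof}

The hard channel below acts nontrivially only rarely, and the tester groups its queries into blocks. A similar device appears in the noise test of Li~\cite{Li26}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
\ell=\lfloor n/2\rfloor,\qquad \alpha=\ln(8C_1/c_1),\qquad
q=\min\{1,\alpha/\ell\},\qquad L=\big\lfloor\sqrt{c_1/(32\varepsilon)}\big\rfloor.
\]
Choose $\varepsilon_0$ so that $L\geq1$, $2^{-24L}\leq\varepsilon$ and $\varepsilon\leq e^{-\alpha}$ whenever $\varepsilon\leq\varepsilon_0$. Let $N$ be the number of queries. It suffices to prove $Nq>d^2L$, so suppose that $Nq\leq d^2L$.

For unitaries $P_1,\ldots,P_R\in\mathbb U_d$ and $P_0=I$, consider
\[
\cE_P(\rho)=(1-q)\ket0\bra0\otimes\rho+\frac qR\sum_{y=1}^R\ket y\bra y\otimes P_y\rho P_y^\dag.
\]
A query to $\cE_P$ draws a classical label $y$, reports it, and applies $P_y$.

\paragraph{The tester.}
A \emph{block} takes a data qudit and makes $\ell$ successive queries. Controlled coherently on the labels returned so far in the block, it submits the data if they are all zero, and a fresh $\ket0$ otherwise. It retains all registers.

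Run two blocks, each on half of a fresh maximally entangled state. Let $X_i$ denote all registers of block $i$, including its reference. Let $Y_i$ be its first nonzero label, or $0$ if there is none.

On a random dilation the final state is a mixture of vectors $v\otimes v$, so it passes the swap test on $X_1X_2$ with certainty. It also passes the test $O_i$, which measures $Y_i$ and checks that the data and the reference are in the state $\kett{P_{Y_i}}/\sqrt d$. Moreover, $\Pr[Y_2=0]=(1-q)^\ell\leq e^{-\alpha}$. With the simulator, each of the three tests therefore fails with probability at most $\varepsilon$, and $\Pr[Y_2=0]\leq2e^{-\alpha}$.

\paragraph{The second block reuses an old label.}
Take the $P_y$, $y\geq1$, independent and Haar random. Let $S$ be the set of nonzero labels drawn by the simulator's queries during the first block. Let $Q_i$ project onto $Y_i\notin S\cup\{0\}$.

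Given the drawn labels, the state of $X_1$ does not depend on $P_y$ for $y\notin S\cup\{0\}$. Conditioned on $Q_1$, the test $O_1$ thus passes with probability $1/d^2\leq1/4$. Hence $\Pr[Q_1]\leq4\varepsilon/3$.

Let $\mathsf F$ swap $X_1$ and $X_2$. Since $Q_2=\mathsf FQ_1\mathsf F$, every vector $\psi$ satisfies
\[
\|Q_2\psi\|^2\leq2\|Q_1\psi\|^2+8\big\|\tfrac12(I-\mathsf F)\psi\big\|^2.
\]
Averaging over the labels and $P$ gives $\Pr[Q_2]\leq8\varepsilon/3+8\varepsilon\leq11\varepsilon$.

\paragraph{The storage protocol.}
Draw all $N$ labels in advance, together with independent random unitaries $H_1,\ldots,H_R$. Put $P_y=H_yW$ for $y\in S$, and $P_y=H_y$ for the other $y\geq1$. The labels and $P$ have the same joint distribution as above.

To store $W$, run the first block with the simulator, spending one query to $W$ on each nonzero label drawn. Also run the storage phase of item 1 of Lemma~\ref{lem:storage}. To retrieve, run the second block on the supplied qudit and measure $Y_2$. If $Y_2\in S$, apply $H_{Y_2}^\dag$ to the data. If $Y_2=0$, apply the retrieval of item 1 to the data. Otherwise do nothing.

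We give up if the first block draws more than $6d^2L$ nonzero labels, or if the second block draws a label in $S$. The first event has probability at most $2^{-6d^2L}\leq\varepsilon$ by the Chernoff bound. The second has probability at most $(Nq)^2/R\leq\varepsilon$. The protocol then uses at most $7d^2L$ queries to $W$, all during storage.

Its infidelity is bounded by the sum of four terms: the probability of giving up, the probability of $Q_2$, the failure probability of $O_2$, and $p\Pr[Y_2=0]$. This sum is at most
\[
2\varepsilon+11\varepsilon+\varepsilon+\frac{2e^{-\alpha}C_1}{L^2}
\leq\Big(\frac{14}{32}+\frac14\Big)\frac{c_1}{L^2}<\frac{c_1}{L^2},
\]
which contradicts item 2 of Lemma~\ref{lem:storage}. Therefore $N>d^2L/q\geq d^2L\ell/\alpha=\Omega(nd^2/\sqrt\varepsilon)$.
\end{proof}

\end{document}
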